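\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Proj}{Proj}

\title{Fixed Points of Attentive Regularizers\\ from a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pourya, Neumayer, and Unser that the update operator of their solution-adaptive reconstruction scheme has a fixed point.
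Earlier arguments either establish that a minimizer varies continuously with the mask or pass to a dual problem with a moving constraint set.
We need neither step.
Once the absolute values in the regularizer are replaced by slack variables, Brouwer's theorem applies to one projected step on a fixed convex set, and one inequality completes the proof.
The argument does not depend on the uniqueness of minimizers.
For polyhedral constraints, this also allows us to remove the assumption that the forward operator is invertible.
\end{abstract}

\section{Introduction}\label{sec:Intro}
Many imaging tasks ask for an image $\V x\in\R^N$ that explains data $\V y\approx\M H\V x$, where $\M H\in\R^{M,N}$ models the measurement device.
Variational methods balance the misfit against a penalty such as the $\ell_1$-norm of filter responses.
Since edges excite the filters just as noise does, it is useful to weight the responses by a mask that is computed from an estimate of the image.

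The solution-adaptive fixed-point iterations (SAFI) of Pourya, Neumayer, and Unser \cite{PNU} alternate between the computation of the mask and that of the estimate.
Their update operator is
\begin{equation}\label{eq:T}
  T(\V x)=\argmin_{\V z\in\X}J(\V z,\V x),\qquad
  J(\V z,\V x)=\frac12\norm{\M H\V z-\V y}_2^2+\lambda\bigl\langle\La(\V x),\abs{\M W\V z}\bigr\rangle .
\end{equation}
Here, $\X\subseteq\R^N$ is nonempty, closed, and convex, $\lambda>0$, the matrix $\M W\in\R^{P,N}$ stacks the filters of all channels, and $\La\colon\X\to[0,1]^P$ stacks their masks.
In \cite{PNU}, $\La$ is composed of convolutions, linear splines, and a final sigmoid.
We assume only that it is continuous, and we allow any matrix $\M W$.
A reconstruction is defined as a fixed point of $T$.
The main theorem of \cite[Sec.~3.2]{PNU} justifies this definition: if $\M H$ is invertible, then $T$ takes its values in an explicit ball and has a fixed point.

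\paragraph{Outline and Contribution}
Section~\ref{sec:Prelim} states our two tools, namely Brouwer's theorem and the projection onto a convex set.
Section~\ref{sec:SAFI} contains the entire new proof of the fixed-point theorem (Theorem~\ref{thm:main}).
The idea is to replace $\abs{\M W\V z}$ by a slack variable $\V t\geq\abs{\M W\V z}$.
The nonsmooth part of \eqref{eq:T} then becomes a convex constraint that does not involve the mask, while the mask becomes one block of a continuous vector field.
Consequently, we never have to compare the minimizers for two different masks.

The remaining results are supplements on which this proof does not depend.
In Section~\ref{sec:General}, we obtain a fixed point for every $\M H$ when $\X$ is a polyhedron (Theorem~\ref{thm:general}).
This includes undersampled magnetic resonance imaging, which appears in the experiments of \cite{PNU} but is not covered by their fixed-point theorem.
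In Section~\ref{sec:MMR}, we give direct proofs of their two theorems on majorization-minimization regularization (MMR).
Section~\ref{sec:Conclusion} concludes the paper.

\paragraph{Relation to Previous Work}
The proof in \cite{PNU} applies Brouwer's theorem to $T$ itself.
Most of it is spent on the continuity of $T$, which is obtained from equi-coercivity, a $\liminf$ inequality, a $\limsup$ inequality, and the fundamental theorem of $\Gamma$-convergence.
One can shorten this step with the closed-graph argument behind Berge's maximum theorem \cite{Berge}, or with a Lipschitz estimate in the weights of the kind studied in \cite{Kofler,NA}.
For quadratic penalties, a Lipschitz estimate is used in this way in \cite[Thm.~4.3]{DEAL}.
All these routes require a stability result for the reconstruction problem.
Our proof has no such step.

The closest predecessor is the work of Lenzen et al.\ on solution-driven total variation \cite{Lenzen13}, see also \cite[Sec.~4.1]{Lenzen14}.
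For unconstrained problems with an invertible forward operator, they derive the dual problem, in which the weights determine the feasible set.
They solve the resulting quasi-variational inequality by a theorem of Chan and Pang \cite{CP}, which rests on Brouwer's theorem and on the continuity of the projection onto a moving set.
Then, they return to the primal variable.
In our argument, there is no dual problem and the set does not move.

Both of our ingredients are classical.
The use of Brouwer's theorem for a projected step is the standard proof of the Hartman--Stampacchia theorem \cite{HS}, see \cite[Ch.~I]{KS}.
The removal of a fixed nonsmooth term from a variational inequality by passing to its epigraph goes back to Mosco \cite{Mosco}.
A lifting with the nonconvex constraint $\V t=\abs{\M W\V z}$ also appears in the MMR analysis of \cite{PNU}.
What we add is the observation that one slack variable per filter response makes the lifted set both convex and independent of the solution.
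The resulting Proposition~\ref{prop:key} is a special case of Fan's minimax inequality \cite{Fan}.
We prove it directly and invoke none of the results discussed here except for Brouwer's theorem.

\section{Preliminaries}\label{sec:Prelim}
Absolute values, minima, and inequalities of vectors are understood entry by entry.
A polyhedron is an intersection of finitely many closed half-spaces.
It may be unbounded or equal to $\R^N$.

\paragraph{Brouwer's Theorem}
Every continuous map from a nonempty compact convex set $C\subset\R^n$ to itself has a fixed point \cite{Brouwer}.

\paragraph{Projections}
For such a set $C$, let $\Proj_C(\V u)$ be its closest point to $\V u\in\R^n$.
First-order optimality gives
\begin{equation}\label{eq:proj}
  \bigl\langle \Proj_C(\V u)-\V u,\ \V w-\Proj_C(\V u)\bigr\rangle\geq0,\qquad\forall\V w\in C.
\end{equation}
The sum of two instances of \eqref{eq:proj} reads
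$\norm{\Proj_C(\V u)-\Proj_C(\V u')}_2^2\leq\langle\V u-\V u',\Proj_C(\V u)-\Proj_C(\V u')\rangle$.
Thus, $\Proj_C$ is $1$-Lipschitz.

\section{A Lifted Perspective on Attentive Regularization}
We begin with the fixed-point theorem and then turn to the two supplements.

\subsection{Solution-Adaptive Fixed Points}\label{sec:SAFI}
Our key step is to find, in any compact convex set, an image that is optimal for its own mask.

\begin{proposition}\label{prop:key}
Let $\M H$ be arbitrary and let $K\subseteq\X$ be nonempty, compact, and convex.
Then, some $\V x\in K$ satisfies $J(\V x,\V x)\leq J(\V z,\V x)$ for all $\V z\in K$.
\end{proposition}
\begin{proof}
With $\tau=\max_{\V z\in K}\norm{\M W\V z}_\infty$, the set
$C=\{(\V z,\V t)\in K\times\R^P:\abs{\M W\V z}\leq\V t\leq\tau\V 1\}$
is nonempty, compact, and convex.
By Brouwer's theorem, the continuous map
\begin{equation}\label{eq:step}
  (\V x,\V t)\mapsto\Proj_C\bigl(\V x-\M H^\top(\M H\V x-\V y),\ \V t-\lambda\La(\V x)\bigr)
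\end{equation}
has a fixed point $(\V x,\V t)\in C$.
For $\V z\in K$, we apply \eqref{eq:proj} with $\V w=(\V z,\abs{\M W\V z})$ and get
\begin{equation}\label{eq:chain}
  0\leq\bigl\langle\M H\V x-\V y,\M H(\V z-\V x)\bigr\rangle+\lambda\bigl\langle\La(\V x),\abs{\M W\V z}-\V t\bigr\rangle
  \leq J(\V z,\V x)-J(\V x,\V x).
\end{equation}
Indeed, the gap in the second inequality is $\frac12\norm{\M H(\V z-\V x)}_2^2+\lambda\langle\La(\V x),\V t-\abs{\M W\V x}\rangle\geq0$.
\end{proof}

If $\M H$ is invertible, then $J(\cdot,\V x)$ is continuous and strongly convex, so that \eqref{eq:T} defines a map $T\colon\X\to\X$.
It remains to choose a set $K$ that contains its range.
As in \cite{PNU}, a comparison with one feasible point provides such a set.

\begin{theorem}\label{thm:main}
Suppose that $\M H$ is invertible, with smallest singular value $\sigma_{\min}$.
Then, $T$ has a fixed point.
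If $\V 0\in\X$, then also $\norm{T(\V x)}_2\leq2\norm{\V y}_2/\sigma_{\min}$ for all $\V x\in\X$.
\end{theorem}
\begin{proof}
Fix $\V x_0\in\X$ and set $r=(\norm{\M H\V x_0-\V y}_2^2+2\lambda\norm{\M W\V x_0}_1)^{1/2}$.
For all $\V x\in\X$, we have
\begin{equation}\label{eq:bound}
  \norm{\M HT(\V x)-\V y}_2^2\leq2J(T(\V x),\V x)\leq2J(\V x_0,\V x)\leq r^2 .
\end{equation}
Therefore, $T$ takes its values in $K=\{\V z\in\X:\norm{\V z}_2\leq(r+\norm{\V y}_2)/\sigma_{\min}\}$.
For $\V x_0=\V 0$, this is the stated bound.
Proposition~\ref{prop:key} yields $\V x\in K$ with $J(\V x,\V x)\leq J(T(\V x),\V x)$, which means that $\V x=T(\V x)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the full result of \cite{PNU}.
There, the condition $\V 0\in\X$ is implicit, since the proof uses $\V 0$ as a competitor.
The stated radius can fail without it, as $\X=[1,2]$, $\M H=1$, and $\V y=0$ show.
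Our existence statement does not require this condition.
\end{remark}

\begin{remark}
The appeal to Brouwer's theorem, which we share with \cite{PNU}, is inherent in the statement for continuous masks.
Let $\X=[0,1]^N$ and let $G\colon\X\to\X$ be continuous.
For $\M H=\M W=\mathbf{Id}$, $\V y=\V 1$, $\lambda=1$, and $\La=\V 1-G$, the function $J(\cdot,\V x)$ equals $\frac12\norm{\cdot-G(\V x)}_2^2$ on $\X$ up to a constant.
Then, $T=G$, and Theorem~\ref{thm:main} returns Brouwer's theorem for the cube.
\end{remark}

\subsection{Non-Invertible Forward Operators}\label{sec:General}
For general $\M H$, the operator $T$ is set-valued, and a fixed point is an $\V x$ with $\V x\in T(\V x)$.
Now, $T$ need not even have a continuous selection.
For instance, let $\X$ be the segment from $(1,0)$ to $(0,1)$, $\M H=\M 0$, $\M W=\mathbf{Id}$, and $\La(\V x)=\V x$.
Then, $T(\V x)$ jumps from one endpoint to the other as $\V x$ crosses the midpoint.
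Proposition~\ref{prop:key} is unaffected by this, and we only need a new choice of $K$.
We obtain it by the minimum-norm technique that Bertsekas and Tseng \cite{BT} use for theorems of Frank--Wolfe type.
The parameter $\rho$ will matter only in Section~\ref{sec:MMR}.

\begin{lemma}\label{lem:K}
Let $\X$ be a polyhedron and $r,\rho\geq0$.
There is a compact convex set $K\subseteq\X$ such that, for every $\V z\in\X$ with $\norm{\M H\V z-\V y}_2\leq r$, some $\V v\in K$ satisfies
\begin{equation}\label{eq:dominate}
  \M H\V v=\M H\V z\qquad\text{and}\qquad\min(\abs{\M W\V z},\rho\V 1)\leq\abs{\M W\V v}\leq\abs{\M W\V z}.
\end{equation}
\end{lemma}
\begin{proof}
For each such $\V z$, the solutions $\V v\in\X$ of \eqref{eq:dominate} form a closed set that contains $\V z$.
Select one of least norm.
If the selected points are bounded, then we take for $K$ the intersection of $\X$ with a large closed ball.
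Otherwise, there are points $\V v_k$, selected for certain $\V z_k$, with $\norm{\V v_k}_2\to\infty$ and $\V v_k/\norm{\V v_k}_2\to\V d$.
Since $\M H\V v_k$ is bounded, we have $\M H\V d=\V 0$.
For each $\V a\in\R^N$, either $\langle\V a,\V d\rangle=0$ or $\langle\V a,\V v_k\rangle/\langle\V a,\V d\rangle\to+\infty$.
For all large $k$, this has three consequences.
\begin{enumerate}
  \item[i)] The point $\V v_k-\V d$ lies in $\X$.
  Indeed, for each defining inequality $\langle\V a,\cdot\rangle\leq b$, either $\langle\V a,\V d\rangle=0$ or $\langle\V a,\V v_k\rangle\to-\infty$.
  \item[ii)] For each row $\V a$ of $\M W$, either $\langle\V a,\V d\rangle=0$ or $\rho\leq\abs{\langle\V a,\V v_k-\V d\rangle}\leq\abs{\langle\V a,\V v_k\rangle}$.
  Thus, $\V v_k-\V d$ also satisfies \eqref{eq:dominate} for $\V z_k$.
  \item[iii)] We have $\norm{\V v_k-\V d}_2^2=\norm{\V v_k}_2^2-2\langle\V d,\V v_k\rangle+1<\norm{\V v_k}_2^2$.
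\end{enumerate}
Together, they contradict the minimality of $\norm{\V v_k}_2$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\X$ be a nonempty polyhedron.
Then, $T$ has a fixed point for every $\M H\in\R^{M,N}$.
\end{theorem}
\begin{proof}
Take $\V x_0$ and $r$ as in the proof of Theorem~\ref{thm:main}, and $K$ from Lemma~\ref{lem:K} with $\rho=0$.
This set is nonempty because $\norm{\M H\V x_0-\V y}_2\leq r$.
Let $\V x\in K$ be given by Proposition~\ref{prop:key}, and let $\V z\in\X$.
If $\norm{\M H\V z-\V y}_2\leq r$, then the point $\V v\in K$ from \eqref{eq:dominate} gives $J(\V x,\V x)\leq J(\V v,\V x)\leq J(\V z,\V x)$.
In particular, this holds for $\V z=\V x_0$.
For all other $\V z$, we get $J(\V x,\V x)\leq J(\V x_0,\V x)\leq r^2/2<J(\V z,\V x)$.
\end{proof}

\begin{remark}
Some condition on $\X$ is necessary.
For $\X=\{\V z\in\R_{\geq0}^2:z_1z_2\geq1\}$, $\M H=(1\ \ 0)$, $\V y=0$, and $\M W=\M 0$, every $T(\V x)$ is empty.
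\end{remark}

\subsection{Majorization-Minimization Regularization}\label{sec:MMR}
With all channels stacked, the MMR energy of \cite[Sec.~3.1]{PNU} has the form
\begin{equation}
  f(\V x)=\frac12\norm{\M H\V x-\V y}_2^2+\lambda\sum_{n=1}^P\psi_n\bigl((\M B\abs{\M W\V x})_n\bigr),
\end{equation}
where $\M B\in\R_{\geq0}^{P,P}$ and the $\psi_n\colon\R_{\geq0}\to\R_{\geq0}$ are continuous.
In \cite{PNU}, a minimizer is shown to exist if the $\psi_n$ consist of finitely many polynomial pieces.
Such nonnegative functions are non-decreasing for large arguments.
By Lemma~\ref{lem:K}, this property alone suffices.

\begin{theorem}\label{thm:min}
If $\X$ is a nonempty polyhedron and each $\psi_n$ is non-decreasing for large arguments, then $f$ attains its infimum on $\X$.
\end{theorem}
\begin{proof}
Choose $\rho$ such that $\psi_n$ is non-decreasing on $[B_{n,m}\rho,\infty)$ whenever $B_{n,m}>0$.
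Fix $\V x_0\in\X$ and take $K$ from Lemma~\ref{lem:K} with $r^2=2f(\V x_0)$.
For every $\V z\in\X$ with $f(\V z)\leq f(\V x_0)$, some $\V v\in K$ satisfies \eqref{eq:dominate}.
If $(\M B\abs{\M W\V v})_n\neq(\M B\abs{\M W\V z})_n$, then $\rho\leq\abs{\M W\V v}_m<\abs{\M W\V z}_m$ for some $m$ with $B_{n,m}>0$.
In this case, $B_{n,m}\rho\leq(\M B\abs{\M W\V v})_n\leq(\M B\abs{\M W\V z})_n$.
It follows that $f(\V v)\leq f(\V z)$.
Thus, a minimizer of $f$ on the compact set $K$ is a minimizer on $\X$.
\end{proof}

Now, let the $\psi_n$ be concave and continuously differentiable.
Being nonnegative on $\R_{\geq0}$, they are non-decreasing.
The MMR scheme uses \eqref{eq:T} with the continuous nonnegative mask $\La(\V x)=\M B^\top\boldsymbol\psi'(\M B\abs{\M W\V x})$, where $\boldsymbol\psi'$ applies $\psi_n'$ to the $n$th entry.
We do not need the bound $\La\leq\V 1$ here.
Following \cite{PNU}, the set $\X^*$ of critical points consists of the $\V x\in\X$ with
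\begin{equation}\label{eq:crit}
  \bigl\langle\M H\V x-\V y,\M H(\V z-\V x)\bigr\rangle+\lambda\bigl\langle\La(\V x),\abs{\M W\V z}-\abs{\M W\V x}\bigr\rangle\geq0,\qquad\forall\V z\in\X .
\end{equation}
Every fixed point $\V x$ of $T$ is critical.
To see this, denote the left-hand side of \eqref{eq:crit} by $\ell$.
For $s\in(0,1]$, the convexity of $\abs{\cdot}$ gives $0\leq J(\V x+s(\V z-\V x),\V x)-J(\V x,\V x)\leq s\ell+\frac{s^2}{2}\norm{\M H(\V z-\V x)}_2^2$, which forces $\ell\geq0$.
For completeness, we derive the convergence theorem of \cite{PNU} by the standard argument for such schemes, cf.\ \cite{SBP}.

\begin{theorem}\label{thm:conv}
Let $\V x_1\in\X$ and $\V x_{k+1}\in T(\V x_k)$ for the MMR mask.
Then, $f(\V x_k)$ is non-increasing and every accumulation point of the iterates lies in $\X^*$.
If $\M H$ is invertible, then $f$ is coercive.
In this case, the iterates converge provided that $\X^*$ is a singleton, or that $\X^*$ is discrete and $\V x_{k+1}-\V x_k\to\V 0$.
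\end{theorem}
\begin{proof}
Each $\psi_n$ lies below its tangents.
For all $\V z\in\X$, this gives
\begin{equation}
  f(\V x_{k+1})-f(\V x_k)\leq J(\V x_{k+1},\V x_k)-J(\V x_k,\V x_k)\leq J(\V z,\V x_k)-J(\V x_k,\V x_k).
\end{equation}
The choice $\V z=\V x_k$ proves monotonicity.
Since $f\geq0$, the left-hand side tends to zero.
Along a subsequence with limit $\V x$, we obtain $J(\V x,\V x)\leq J(\V z,\V x)$.
Thus, $\V x$ is a fixed point and lies in $\X^*$.

If $\M H$ is invertible, then $f\geq\frac12\norm{\M H\cdot-\V y}_2^2$ is coercive and the iterates are bounded.
This settles the case of a singleton.
In the discrete case, take an accumulation point $\V x$ and any $\epsilon>0$ such that no other point of $\X^*$ is within distance $2\epsilon$ of $\V x$.
For large $k$, the iterates avoid the compact shell $\epsilon\leq\norm{\cdot-\V x}_2\leq2\epsilon$ and their steps are shorter than $\epsilon$.
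Once they visit the open $\epsilon$-ball around $\V x$ again, they cannot leave it.
Therefore, $\V x_k\to\V x$.
\end{proof}

\section{Conclusion}\label{sec:Conclusion}
We have derived the fixed-point theorem for SAFI from the projected step \eqref{eq:step}, the inequality \eqref{eq:chain}, and the elementary bound \eqref{eq:bound}.
No stability property of the update operator enters the proof.
For polyhedral constraints, the same step yields a fixed point for every forward operator.
As in \cite{PNU}, the results for general masks concern existence only.
Since any continuous self-map of a cube can occur as $T$, the uniqueness of the fixed point and the convergence of the iterations require further assumptions on the mask generator.

\begin{thebibliography}{99}\small

\bibitem{Berge} C.~Berge. \emph{Topological Spaces}. Oliver and Boyd, 1963.

\bibitem{BT} D.~P. Bertsekas and P.~Tseng. Set intersection theorems and existence of optimal solutions. \emph{Math. Program.}, 110:287--314, 2007.

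\bibitem{Brouwer} L.~E.~J. Brouwer. \"Uber Abbildung von Mannigfaltigkeiten. \emph{Math. Ann.}, 71:97--115, 1911.

\bibitem{CP} D.~Chan and J.~S. Pang. The generalized quasi-variational inequality problem. \emph{Math. Oper. Res.}, 7(2):211--222, 1982.

\bibitem{Fan} K.~Fan. A minimax inequality and applications. In \emph{Inequalities III}, pages 103--113. Academic Press, 1972.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115:271--310, 1966.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem{Kofler} A.~Kofler et al. Learning regularization parameter-maps for variational image reconstruction using deep neural networks and algorithm unrolling. \emph{SIAM J. Imaging Sci.}, 16(4):2202--2246, 2023.

\bibitem{Lenzen13} F.~Lenzen, F.~Becker, J.~Lellmann, S.~Petra, and C.~Schn\"orr. A class of quasi-variational inequalities for adaptive image denoising and decomposition. \emph{Comput. Optim. Appl.}, 54(2):371--398, 2013.

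\bibitem{Lenzen14} F.~Lenzen, J.~Lellmann, F.~Becker, and C.~Schn\"orr. Solving quasi-variational inequalities for image restoration with adaptive constraint sets. \emph{SIAM J. Imaging Sci.}, 7(4):2139--2174, 2014.

\bibitem{Mosco} U.~Mosco. A remark on a theorem of F.~E. Browder. \emph{J. Math. Anal. Appl.}, 20:90--93, 1967.

\bibitem{NA} S.~Neumayer and F.~Altekr\"uger. Stability of data-dependent ridge-regularization for inverse problems. arXiv:2406.12289, 2024.

\bibitem{DEAL} M.~Pourya, E.~Kobler, M.~Unser, and S.~Neumayer. DEALing with image reconstruction: Deep attentive least squares. arXiv:2502.04079, 2025.

\bibitem{PNU} M.~Pourya, S.~Neumayer, and M.~Unser. Iteratively refined image reconstruction with learned attentive regularizers. arXiv:2407.06608, 2024.

\bibitem{SBP} Y.~Sun, P.~Babu, and D.~P. Palomar. Majorization-minimization algorithms in signal processing, communications, and machine learning. \emph{IEEE Trans. Signal Process.}, 65(3):794--816, 2017.

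\end{thebibliography}
\end{document}
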